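# Profitable Bandits without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a profitable bandit problem, a lender repeatedly decides which categories of clients to serve, each category having a known break-even threshold $\tau$. With independent Bernoulli rewards, kl-UCB, Bayes-UCB and Thompson Sampling are all asymptotically optimal. We ask what they guarantee without independence. Unmodified Thompson Sampling turns out to have sublinear regret on *arbitrary* rewards. Its worst-case regret per category is equivalent to $(1-\tau)\log\frac1{1-\tau}\cdot T/\log T$, for every Beta prior. Moreover, its expected regret still satisfies the Lai–Robbins upper bound, with the exact constant, whenever the variance of sums of rewards grows at most linearly. Pairwise independence is thus enough for Thompson Sampling, whereas the other two strategies can then lose order $T/\log T$.

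## 1 Introduction

### 1.1 Motivation

Achab, Clémençon and Garivier [1] introduced profitable bandits as a model of lending in which repayment is observed only when a loan is granted. They compare three strategies, kl-UCB-4P, Bayes-UCB-4P and TS-4P, and obtain the same leading term of the regret for all three.

Their model contains two independence assumptions: mutual independence of the rewards, and pairwise independence of rewards and arrivals taken together. Since defaults move with the economy, the first is hard to defend. What happens if only the second is kept, or neither?

The answer separates TS-4P from its competitors. It relies on what distinguishes this model from the usual bandit: each arm is compared with a fixed, known number, and not with another arm.

### 1.2 Model

We consider Bernoulli rewards, with one client per category and per round. Category $a\in\{1,\dots,K\}$ has a known threshold $\tau_a\in(0,1)$. Its client at round $t$ would repay ($X_{a,t}=1$) or default ($X_{a,t}=0$). The lender either serves the client ($I_{a,t}=1$), observing $X_{a,t}$ and earning $X_{a,t}-\tau_a$, or rejects the client ($I_{a,t}=0$) and observes nothing. The regret is the expected profit lost against the best fixed set of categories:
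$$R_T=\max_{\mathcal A\subset\{1,\dots,K\}}\mathbb E\sum_{t\le T}\sum_{a\in\mathcal A}(X_{a,t}-\tau_a)-\mathbb E\sum_{t\le T}\sum_aI_{a,t}(X_{a,t}-\tau_a).$$
For i.i.d. rewards this is the regret of [1]. Under dependence it is no longer a function of the expected numbers of pulls.

The regret is a sum over categories, and the three strategies treat categories separately. We therefore study one category and drop the index $a$. Set $\xi_t=X_t-\tau$, $N_t=\sum_{s\le t}I_s$ and $Y_t=\sum_{s\le t}I_s\xi_s$. Then
$$R_T=\max\Big\{\mathbb E\sum_{t\le T}(1-I_t)\xi_t,\ -\mathbb EY_T\Big\}.\tag{1}$$

We use two settings.

**(A) Arbitrary rewards.** An adversary chooses $X_{t+1}$ knowing the whole past, but not the lender's random draw for round $t+1$.

**(V) Linear variance.** The process $X=(X_t)$ is independent of the lender's random draws, $\mathbb EX_t=\mu\neq\tau$, and for all $t\ge0$ and $u\ge1$,
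$$\mathbb EZ_{t,u}^2\le Vu,\qquad\text{where } Z_{t,u}=\sum_{i=1}^u(X_{t+i}-\mu).$$

Pairwise independent Bernoulli$(\mu)$ rewards satisfy (V) with $V=1/4$. Neither stationarity nor mixing is required, and the lender does not know $V$.

### 1.3 Applicative example

A loan at interest rate $\rho$ has threshold $\tau=1/(1+\rho)$. Suppose that the default probability depends on a hidden state of the economy, which follows a stationary irreducible finite Markov chain. Then (V) holds.

Setting (A) also covers applicants who react to the bank's past decisions. The first term of (1) is then the profit forgone on rejected applicants, which the bank never observes. We show that TS-4P controls it.

### 1.4 State of the art

For i.i.d. Bernoulli rewards, Thompson Sampling matches the lower bound of Lai and Robbins [10]; see [2, 9], and [1] for profitable bandits.

On arbitrary sequences, Lewi, Kaplan and Mansour [11] prove that it has regret $O(\sqrt T)$ when every bit is revealed. With bandit feedback and two unknown arms, Xu, Kumar and Abernethy [12] show that a sublinear amount of oblivious corruption makes its regret linear. Our feedback, known as apple tasting [7], lies between these two cases. Algorithms designed for adversaries achieve $O(\sqrt T)$ here [3], and some also have logarithmic regret on i.i.d. rewards [14]. Our question concerns the posterior sampler itself.

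For dependent rewards, Grünewälder and Khaleghi [6] and Zadorozhnyi, Blanchard and Carpentier [13] obtain logarithmic bounds for modified UCB algorithms. They assume uniform mixing conditions, and their leading constants depend on the mixing coefficients. Fan and Glynn [4] show that Markov dependence can make the expected regret of optimized algorithms polynomial when rewards are indexed by pulls instead of rounds. We know of no earlier result giving the Lai–Robbins constant under a second-moment condition alone.

Section 2 treats deterministic strategies and Section 3 constructs a potential function. Sections 4 and 5 analyze TS-4P in settings (A) and (V), and Section 6 discusses optimality. Complete proofs are in the Appendix.

## 2 Lower Bound

In setting (A), the classical choice $X_t=1-I_t$ gives every deterministic strategy a regret of at least $\tau(1-\tau)T$. Pairwise independence does little to protect such strategies.

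**Theorem 1.** *Let $K=1$ and $\mu\in(\tau,1)$. Consider a deterministic strategy that serves $n_T$ of the first $T$ clients when all rewards are zero. There is a pairwise independent Bernoulli$(\mu)$ process on which, for every $T$,*
$$R_T\ge(\mu-\tau)(1-\mu)^2\,\frac{T-n_T}{4(n_T+1)}-n_T.$$
*In particular, kl-UCB-4P and Bayes-UCB-4P (with a Beta prior) each have regret $\Omega(T/\log T)$ on some pairwise independent process.*

The regret on the zero sequence is $\tau n_T$. Hence, at every large horizon, any deterministic strategy loses $\Omega(\sqrt T)$ on one of these two instances.

## 3 Preliminaries

Throughout, $d$ is the Bernoulli Kullback–Leibler divergence, and
$$v=\tau(1-\tau),\qquad\Lambda=\log\frac1{1-\tau},\qquad\kappa=(1-\tau)\Lambda.$$
Positive constants $c,C$ may change from line to line. They depend on $\tau$ and the prior. In Section 5 and its proofs they may also depend on $\mu$, $V$ and $\epsilon$.

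### 3.1 Posterior odds

Fix a Beta$(\alpha,\beta)$ prior with $\alpha,\beta>0$. The Jeffreys prior of [1] is $\alpha=\beta=1/2$. TS-4P serves the first client. Afterwards it serves with probability $p$, the posterior probability that the mean is at least $\tau$.

After $n\ge1$ served clients, of whom $S$ repaid, put $\bar n=n+\alpha+\beta$ and $y=\alpha+S-\tau\bar n$. We call $(n,y)$ the *state*. Note that $y$ differs from the profit $Y$ by a constant.

In the variable $\lambda=\operatorname{logit}\theta-\operatorname{logit}\tau$, the posterior density is proportional to $e^{\lambda y-\bar n\psi(\lambda)}$, where $\psi(\lambda)=\log(1-\tau+\tau e^\lambda)-\tau\lambda$. Let $M_-$ and $M_+$ be the integrals of this function over $\lambda<0$ and $\lambda>0$. The odds of rejection are
$$w=\frac{1-p}p=\frac{M_-}{M_+}.$$
As in [2], $w$ matters because it is the mean number of rejections before the next service. We also set $J=\bar n\,d(\tau+y/\bar n,\tau)$ and $J^-=J\,\mathbb I\{y\le0\}$.

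A subscript $t$ refers to the state after round $t$. A subscript $(n)$ refers to the state after the $n$-th service, which occurs at round $t_n$. A prime refers to the state $(n+1,y+\xi)$ after one more service, where $\xi\in\{-\tau,1-\tau\}$.

The filtration is chosen so that $X_{t+1}$ is $\mathcal F_t$-measurable and $I_{t+1}$ is Bernoulli$(p_t)$ given $\mathcal F_t$. In setting (V), all of $X$ is $\mathcal F_0$-measurable.

**Lemma 2.** *If $y\le0$, then $ce^J\le1/p\le Cne^J$. If $y\ge0$, then $w\le Ce^{-J}$. In setting (A), $\mathbb Ee^{J_T^-}\le CT$.*

### 3.2 A potential function

Let $g=v/|y|$ if $y\le-n^{4/7}$, and $g=0$ otherwise.

**Lemma 3.** *There is a function $\Phi\ge0$ of the state such that, for both values of $\xi$,*
$$\Phi'-\Phi=w(g-\xi)+\mathcal E,\qquad|\mathcal E|\le\frac{Cw}{(n^{1/7}+\log^+w)^2}+\frac C{n^2}.\tag{2}$$
*If $y>-n^{4/7}$, then $\Phi\le C\sqrt n/p$ and $1/p\le C(1+n^{-3/7}\Phi)$. If $Y\ge0$, then $\Phi\le C\sqrt n$.*

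Since $pw=1-p$, the expected decrease of $\Phi$ in one round is close to $(1-p)\xi$. The posterior thus contains an importance-weighted estimate of the profit of the *rejected* clients, with bias $g$ per rejection.

## 4 TS-4P with Arbitrary Rewards

### 4.1 Analysis

**Theorem 4.** *For every Beta prior, TS-4P has the following properties.*

*(i) The supremum of its regret over the adversaries of setting (A) satisfies*
$$\sup R_T=(1+o(1))\,(1-\tau)\log\Big(\frac1{1-\tau}\Big)\frac T{\log T}.$$

*(ii) For every $\gamma>0$ and all large $T$, there is a fixed binary sequence on which*
$$R_T\ge\mathbb E\sum_{t\le T}(1-I_t)\xi_t\ge\frac{T}{(\log T)^{1+\gamma}}.$$

With $K$ categories, the constants in (i) add up. The upper bound follows from the next lemma. It says that rejected clients repay on average at a rate not much above $\tau$, whatever the rewards.

**Lemma 5.** *In setting (A), let $L\ge1$ and let $1\le\rho\le\sigma$ be bounded stopping times. Then*
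$$\mathbb E\Big[\sum_{\rho<t\le\sigma}(1-I_t)\Big(\xi_t-\frac\kappa L-\frac C{L^2}\Big)\,\Big|\,\mathcal F_\rho\Big]\le\Phi_\rho+CL^7e^L.$$

### 4.2 Sketch of proof

Telescoping (2) bounds the forgone profit by the accumulated bias, and convexity gives $g\le\kappa/J$. States with small $n$, and with $J$ well below $\log T$, are left too quickly to matter. In the other states the bias is at most about $\kappa/\log T$.

The bound $g\le\kappa/J$ is tight when almost all served clients have defaulted. A worst-case adversary keeps the posterior in such states, with odds near $T/\sqrt{\log T}$, and releases it just before the horizon.

## 5 TS-4P under Linear Variance

### 5.1 Analysis

**Theorem 6.** *In setting (V), for every Beta prior and all $T\ge3$, TS-4P has the following properties.*

*(i) If $\mu<\tau$, then for every $\epsilon\in(0,\tau-\mu)$,*
$$R_T\le\frac{\tau-\mu}{d(\mu+\epsilon,\tau)}\log T+C\sqrt{\log T}.$$

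*(ii) If $\mu>\tau$, then $R_T\le C\log\log T$.*

*The constants depend on the reward process only through $\mu$ and $V$.*

Assumption (V) concerns windows that start at fixed times. The service times depend on the rewards, which might steer them into rare, atypical windows. The next lemma rules this out.

**Lemma 7.** *For every fixed reward sequence, every round $t$ and every state $(n,y)$,*
$$\mathbb P(t_n=t,\ y_{(n)}=y)\le n^2/t.$$
*Consequently, in setting (V), let $B(t,y)$ be events determined by $X$, each of probability at most $q$. Then $\mathbb P\big(B(t_n,y_{(n)})\big)\le Cn^4q^{9/10}$.*

### 5.2 Sketch of proof

(i) When $p$ is small, the next served client is drawn from a window of length about $1/p$. By (V) and Lemma 7, that client repays with probability close to $\mu$. When $p$ is not small the sample can be biased, but Lemma 3 shows that $\Phi$ then grows linearly in time, which forces $p$ down. So the empirical mean of the served clients eventually stays below $\mu+\epsilon$, and Lemma 2 bounds the loss.

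(ii) Suppose that the law of large numbers takes about $D$ rounds to set in. Lemma 5 and optional stopping show that $O(D)$ clients are rejected. A second use of Lemma 5 shows that these rejections cost only $O(D/\log D)$. Finally, $\mathbb P(D>u)=O(1/u)$.

## 6 Asymptotic Optimality

Fix $V\ge1/4$ and means $\mu_a\in(0,1)$ with $\mu_a\neq\tau_a$. Take the supremum over all processes that satisfy (V) in each category, with any dependence between categories. Then TS-4P satisfies
$$\lim_{T\to\infty}\frac{\sup R_T}{\log T}=\sum_{a:\,\mu_a<\tau_a}\frac{\tau_a-\mu_a}{d(\mu_a,\tau_a)}.$$
Theorem 6 gives the upper bound. The class contains the i.i.d. instance, on which no uniformly efficient strategy has a smaller constant [1, Theorem 1].

**The variance exponent cannot be raised.** Let $\gamma\in(0,1)$, $\mu\in(\tau,1)$ and $q=T^{\gamma-1}$, with $T$ large. With probability $q$, use the sequence $x$ of Theorem 4(ii) for the first $T$ rounds. Otherwise use independent rewards with means $(\mu-qx_t)/(1-q)>\tau$. After round $T$, use i.i.d. rewards of mean $\mu$.

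All means equal $\mu$, and covariances between distinct rounds up to $T$ are at most $2q$. Hence $\mathbb EZ_{t,u}^2\le3u^{1+\gamma}$. The second component contributes nonnegative regret, so $R_T\ge T^\gamma/\log^2T$.

**One client per round cannot be replaced by three.** For small $\eta<0$, the law of three independent Bernoulli$(\tau)$ variables, reweighted by $1+\eta\prod_i(x_i-\tau)$, is pairwise independent. The divergence from three independent Bernoulli$(\mu)$ variables to this law is
$$3d(\mu,\tau)-\eta(\mu-\tau)^3+O(\eta^2),$$
which is less than $3d(\mu,\tau)$ when $\mu<\tau$. This persists when the mean of the alternative is slightly above $\tau$. By [1, Theorem 1] applied to triples, every strategy that serves whole triples and is uniformly efficient under pairwise independence has a strictly larger constant.

## 7 Conclusion

The three strategies of [1] differ sharply once independence is weakened. TS-4P remains optimal under a variance condition and has sublinear regret with no assumption at all. The two deterministic strategies already fail under pairwise independence.

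For fixed sequences, Theorem 4 determines the worst-case regret only up to a factor $(\log T)^{o(1)}$. We have not treated other exponential families.

## A Appendix

We use two standard facts: $2y^2/\bar n\le J\le y^2/(v\bar n)$, and $x\mapsto d(\tau-x,\tau)/x$ is nondecreasing on $(0,\tau]$.

### A.1 Proof of Theorem 1

Let $s_1<s_2<\cdots$ be the rounds served on the zero sequence. We use a classical construction (see [8]). Let $\phi,\theta$ be independent and uniform on $[0,1)$, and put
$$X_{s_j}=\mathbb I\{(\phi+j\theta)\bmod1<\mu\}.$$
Let all other rewards be independent Bernoulli$(\mu)$ variables. This process is pairwise independent.

Consider the event that $\mu\le\phi\le(1+\mu)/2$ and $\theta\le(1-\mu)/(2n_T+2)$. It has probability $(1-\mu)^2/(4n_T+4)$. On it, $X_{s_j}=0$ for all $j\le n_T$, so the other $T-n_T$ clients are rejected.

For $t\notin\{s_j\}$, the reward $X_t$ is independent of $I_t$, so $\mathbb E(1-I_t)\xi_t=(\mu-\tau)\mathbb P(I_t=0)$. Each remaining round contributes at least $-1$ to the first term of (1). This proves the inequality.

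On the zero sequence, kl-UCB-4P serves only if $\Lambda N_t\le\log t+O(\log\log t)$. Bayes-UCB-4P serves only if $\log(1/p_t)\le\log t+O(\log\log t)$, and Lemma 2 gives $\log(1/p_t)\ge cN_t-C$. In both cases $n_T=O(\log T)$. ∎

### A.2 Proof of Lemma 2

Let $A=\alpha+S$ and $B=\bar n-A$. Stirling's formula for the Beta integral gives
$$M_-+M_+=\frac{\mathrm{Beta}(A,B)}{\tau^A(1-\tau)^B}\asymp\sqrt{\frac{\bar n}{AB}}\,e^J,$$
which lies between $ce^J/\sqrt n$ and $Ce^J$.

We have $c\min(\lambda^2,|\lambda|)\le\psi(\lambda)\le\lambda^2/8$. Integrating over $|\lambda|\le1/\bar n$ shows that $M_\pm\ge c/n$. If $y\le0$, then $M_+\le C/\sqrt n$, which proves the first claim. If $y\ge0$, then $M_-\le C/\sqrt n$ and $M_+\ge c/\sqrt n$. Hence $M_+\ge c(M_-+M_+)$, which proves the second.

Finally, $J^-=\sup_{\lambda\le0}(\lambda y-\bar n\psi(\lambda))$, and $\lambda\xi-\psi(\lambda)\le\Lambda$ for $\lambda\le0$. So a service increases $J^-$ by at most $\Lambda$. Since $p\le Ce^{-J^-}$, the expected increase of $e^{J^-}$ in each round is at most $C$. ∎

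### A.3 Proof of Lemma 3

Let $z=y/\sqrt{v\bar n}$ and, for $y<0$, let $r=z^{-2}$. Let $\mathcal N$ be the standard normal distribution function, $G(z)=\mathcal N(-z)/\mathcal N(z)$, and $\Gamma(z)=\int_z^\infty G$. Mills' ratio gives
$$|G'|\asymp(1+|z|)G,\qquad\Gamma\asymp\frac G{1+|z|},\qquad\Gamma(z)=\sqrt{2\pi}\,e^{z^2/2}(1+O(z^{-2}))\ \text{ as }z\to-\infty.\tag{3}$$
Define
$$\Phi_0=\sqrt{v\bar n}\,\Gamma(z),\qquad\Phi_1=v(\bar n-1+\bar nr)M_-,\qquad\Phi=(1-\chi)\Phi_0+\chi\Phi_1,$$
where $\chi=\min\{1,(-yn^{-4/7}-1)^+\}$. In this subsection only, the subscripts $0$ and $1$ label these two functions. We may assume that $n$ is large, since finitely many states can be absorbed in the constants.

**The zone $y\ge n^{4/7}$.** Here $w$, $\Phi$ and $\Phi'$ are all $O(n^{-2})$, by Lemma 2 and (3).

**The zone $|y|\le3n^{4/7}$.** For $|\lambda|\le(12/v)n^{-3/7}$, we have $\bar n\psi(\lambda)=v\bar n\lambda^2/2+O(n^{-2/7})$. Outside this interval, convexity bounds both the integrand and its Gaussian counterpart by $e^{-n^{4/7}|\lambda|}$. That contribution is negligible compared with $M_\pm\ge c/n$. Therefore
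$$M_\pm=\sqrt{\frac{2\pi}{v\bar n}}\,e^{z^2/2}\mathcal N(\pm z)(1+O(n^{-2/7})),\qquad w=G(z)(1+O(n^{-2/7})).\tag{4}$$
Now $\partial_y\Phi_0=-G$ and $\partial_{\bar n}\Phi_0=\frac12\sqrt{v/\bar n}\,(\Gamma+zG)=O(n^{-3/7}G)$. Along one step, $G$ changes by a factor $1+O(n^{-3/7})$. Hence
$$\Phi_0'-\Phi_0=-\xi w+O(n^{-2/7}w).\tag{5}$$

**The zone $y\le-\frac12n^{4/7}$.** For both values of $\xi$ we have $e^{\lambda\xi-\psi}=1+\xi\psi'/v$. Integrating the derivative of $e^{\lambda y-\bar n\psi}$ over each half-line gives the exact identities
$$v\bar n(M_-'-M_-)=\xi(yM_--1),\qquad1+yM_+=\bar n\int_0^\infty\psi'e^{\lambda y-\bar n\psi}\,d\lambda.\tag{6}$$
Use $\psi'=v\lambda+O(\lambda^2)$, $e^{-\bar n\psi}=1+O(\bar n\lambda^2)$ and $1/|y|\le r/v$. The second identity becomes $1+yM_+=r+O(r^2)$, so
$$w=|y|M_-(1+r+O(r^2)).\tag{7}$$
The first identity gives
$$\Phi_1'-\Phi_1=\xi(1+r)(yM_--1)+vM_-+(v\bar n'r'-v\bar nr)M_-'.$$
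The quantity $v\bar nr=(v\bar n/y)^2=r^2y^2$ has relative change $O(1/|y|)$ in one step, and $M_-'=O(M_-)$. So the last term is $O(r^2w)$. Also $1=O(r^2w)$, because $w\ge ce^{2v/r}$ by Lemma 2. With (7), we obtain
$$\Phi_1'-\Phi_1=-\xi w+vw/|y|+O(r^2w).\tag{8}$$

**Gluing.** Write
$$\Phi'-\Phi=(1-\chi)(\Phi_0'-\Phi_0)+\chi(\Phi_1'-\Phi_1)+(\chi'-\chi)(\Phi_1'-\Phi_0').$$
The last term vanishes unless $-3n^{4/7}\le y\le-\frac12n^{4/7}$. In that range, (3) and (4) show that $\Phi_0$ and $\Phi_1$ both equal $\sqrt{2\pi v\bar n}\,e^{z^2/2}(1+O(n^{-1/7}))$, which is $O(n^{3/7}w)$. The same holds at the next state. Since $\chi'-\chi=O(n^{-4/7})$, the last term is $O(n^{-2/7}w)$. In the same range, $gw=O(n^{-4/7}w)$.

By Lemma 2, $\log^+w\le Cn^{1/7}$ wherever (5) is used, and $n^{1/7}+\log^+w\le C/r$ wherever (8) is used. This proves (2).

If $y>-n^{4/7}$, then $\Phi=\Phi_0$. The remaining claims follow from (3), (4) and the first zone. ∎

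### A.4 Proof of Lemma 5

For $y<0$ we have $J/|y|\le d(0,\tau)/\tau=\Lambda/\tau$, so $g\le\kappa/J$. If $g>\kappa/L$, then $J<L$ and $n^{4/7}\le|y|\le CL$, and Lemma 2 gives $wg\le Cne^L$.

Likewise, $|\mathcal E|\le Cw/L^2+Cn^{-2}$ unless both $n\le L^7$ and $w\le e^L$. So there are deterministic numbers $\epsilon_n\ge0$ such that, in every state,
$$wg\le\frac\kappa Lw+\epsilon_n,\qquad|\mathcal E|\le\frac C{L^2}w+\epsilon_n,\qquad\sum_n\epsilon_n\le CL^7e^L.\tag{9}$$
Multiplying (2) by $p_t$ yields
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le-(1-p_t)\Big(\xi_{t+1}-\frac\kappa L-\frac C{L^2}\Big)+2p_t\epsilon_{N_t}.$$
Sum over $\rho\le t<\sigma$ and replace $p_t$ by $I_{t+1}$ inside the conditional expectation. The result follows from $\Phi_\sigma\ge0$ and $\sum_tI_{t+1}\epsilon_{N_t}\le\sum_n\epsilon_n$. ∎

### A.5 Proof of Theorem 4

Write $\ell=\log T$.

**Upper bound.** Apply Lemma 5 with $\rho=1$, $\sigma=T$ and $L=\ell-9\log\ell$. The first term of (1) is then at most $\kappa T/\ell+O(T\log\ell/\ell^2)$. Since $-y\le\sqrt{\bar nJ^-/2}$, Lemma 2 and Jensen's inequality bound the second term by $C\sqrt{T\ell}$.

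**Preparation for the lower bounds.** Consider states with $n\to\infty$ and $S=O(\sqrt n)$. Lemma 2, (6) and (7) show that:

- $y\sim-\tau n$ and $\log w\sim\Lambda n$;
- $g\ge(1-\tau)/\bar n$;
- a default multiplies $w$ by $1/(1-\tau)+o(1)$, and a repayment multiplies it by $o(1)$.

In every state, a default increases $w$ and a repayment decreases it.

Suppose that, from a state of the kind above, all later served clients repay. Then the subsequent odds sum to $O(w)$. Indeed, each of the first $\lceil\sqrt n\rceil$ repayments at least halves the odds. After $O(n)$ further repayments, Lemma 2 makes them exponentially small in the number of served clients.

Let $\omega_n=X_{t_n}$ and $\Sigma=\sum_nw_{(n)}$. If $\omega$ ends in ones, then $\Phi_{(n)}\to0$. Telescoping (2) and using (9) with $L=\frac12\log\Sigma$ gives, for $\Sigma\ge e^2$,
$$\sum_{n\ge1}w_{(n)}(\omega_{n+1}-\tau)=\sum_{n\ge1}w_{(n)}g_{(n)}+O(\Sigma/\log^2\Sigma).\tag{10}$$
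If $\mathbb E\Sigma<\infty$, the left side has expectation $\mathbb E\sum_{t\ge1}(1-I_t)\xi_t$, because $1-p=pw$. To pass to horizon $T$, it suffices to bound the expected number of rejections after round $T$.

**Lower bound in (i).** Set $w^\star=T/\sqrt\ell$ and $T'=T(1-\ell^{-1/8})$. Define a deterministic word $\omega$ in two phases. In the first, $\omega_1=0$ and $\omega_{n+1}=\mathbb I\{w_{(n)}>w^\star\}$. As soon as $\sum_{i\le n}w_{(i)}\ge T'$, the word continues with ones only. The adversary plays $X_{t+1}=\omega_{N_t+1}$.

The first phase contains at most $\sqrt\ell$ repayments, and none occurs before $n\sim\ell/\Lambda$. The facts above therefore apply. Throughout this phase they give $w\le Cw^\star$ and $n\le(1+o(1))\ell/\Lambda$. Hence $g\ge(1-o(1))\kappa/\ell$ there, except in a bounded number of initial states. Also $\Sigma=T'+O(w^\star)$. Thus (10) is at least $(1-o(1))\kappa T/\ell$.

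Let $n_1=\lceil\ell^2\rceil$. The time $t_{n_1}$ is a sum of independent geometric variables, each with mean at most $Cw^\star$, and its mean is $T'+O(w^\star)$. Bernstein's inequality gives $\mathbb E(t_{n_1}-T)^+\le CTe^{-c\ell^{1/4}}$. The expected number of rejections after $t_{n_1}$ is $O(1)$. Truncating at $T$ therefore costs $o(T/\ell)$.

**Proof of (ii).** Take $T_0=\lceil T/\ell^{\gamma/2}\rceil$ zeros followed by ones. By the facts above, $\Sigma\asymp w_{T_0}$ and $N_{T_0}\asymp\log(2+w_{T_0})$. So the left side of (10) is at least $cw_{T_0}/\log(2+w_{T_0})-C$.

Up to round $T_0$, each service multiplies $w$ by a factor in $[1+c,C]$, and $c\le pw\le1$. Hence $\mathbb Ew_{T_0}\ge cT_0$. For integers $j\ge1$ we also get $\mathbb E(w_{t+1}^j-w_t^j)\le C_j\mathbb Ew_t^{j-1}$, so $\mathbb Ew_{T_0}^j\le C_jT_0^j$ by induction. The Paley–Zygmund inequality now shows that the expectation of (10) is at least $cT_0/\log T_0$.

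Let $Q$ be the number of rejections after round $T_0$. Given $N_{T_0}$, it is a sum of independent geometric variables on $\{0,1,\dots\}$ with total mean $O(w_{T_0})$. Hence $\mathbb EQ^j\le C_jT_0^j$.

If $Q<T/4$, at least $T/2$ repayments are observed by round $T$, against at most $T_0$ defaults. The odds from such a state onward sum to $O(1)$. The expected number of rejections after $T$ is thus at most
$$\mathbb E[Q\,\mathbb I\{Q\ge T/4\}]+C\le C_jT_0(T_0/T)^{j-1}+C.$$
For large $j$ this is $o(T_0/\log T_0)$, which proves (ii). ∎

### A.6 Proof of Lemma 7

Set $t_0=0$. If $t_n=t$, then $t_j-t_{j-1}\ge t/n$ for some $j\le n$. Fix $j$ and, for $i\ge j$, define
$$f_i(s,y)=\mathbb P(t_j-t_{j-1}\ge t/n,\ t_i=s,\ y_{(i)}=y).$$
A geometric variable takes the value $u$ with probability at most $1/u$. Conditioning on the past at $t_{j-1}$ therefore gives $f_j\le n/t$.

A service at round $s$ that leads to the state $(i+1,y)$ can only come from the state $(i,y-\xi_s)$. Writing $p$ for the service probability in that state,
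$$f_{i+1}(s,y)=\sum_{s'<s}p(1-p)^{s-s'-1}f_i(s',y-\xi_s)\le\sup f_i.$$
Thus $f_n\le n/t$, and summing over $j$ proves the first claim.

For the second claim, assume $0<q\le1$ and condition on $X$. There are $n+1$ possible values of $y_{(n)}$, so for every $U\ge1$,
$$\mathbb P\big(B(t_n,y_{(n)})\big)\le(n+1)n^2q\sum_{t\le U}\frac1t+\frac{\mathbb Et_n}U.$$
Lemma 2 gives $\mathbb Et_n\le e^{Cn}$. Take $U=e^{Cn}/q$. ∎

### A.7 Proof of Theorem 6

For every fixed $t$ and every $\eta>0$,
$$\mathbb P(\exists u\ge m:\ |Z_{t,u}|>\eta u)\le C_\eta/m.\tag{11}$$
To see this, let $u_0=m$ and $u_{j+1}=\lceil(1+\eta/2)u_j\rceil$. Since the increments are bounded by one, the event implies $|Z_{t,u_j}|>\eta u_j/2$ for some $j$. Now sum Chebyshev's inequality over $j$.

**(i) Non-profitable category.** Let $\delta=\tau-\mu$. Let $n^*$ be the supremum of the $n$ with $y_{(n)}>-(\delta-\epsilon)\bar n$, or $0$ if there is none. We prove below that
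$$\mathbb P(n^*>Cm)\le Cm^{-3/4}\quad\text{for all }m\ge1.\tag{12}$$

This implies the result. If $N_T>n^*$, then $-y_T\le\delta J_T^-/d(\mu+\epsilon,\tau)$. Otherwise $-y_T\le C\sqrt{n^*J_T^-}$. Lemma 2 gives $\mathbb EJ_T^-\le\log T+C$ and $\mathbb E(J_T^-)^2\le C\log^2T$. By Hölder's inequality and (12),
$$\mathbb E\sqrt{n^*J_T^-}\le\big(\mathbb E(n^*)^{2/3}\big)^{3/4}\big(\mathbb E(J_T^-)^2\big)^{1/4}\le C\sqrt{\log T}.$$
Since $R_T=-\mathbb EY_T$, claim (i) follows.

To prove (12), take $m$ large and set
$$k=\lceil m^{1/100}\rceil,\qquad\nu=\min\{n\ge k:\ y_{(n)}\le-n^{4/7}\}.$$
Call an event *negligible* if its probability is $O(m^{-3/4})$.

*Step 1: the event $\nu\ge3m$ is negligible.* Let $s=t_k$, $\zeta=t_{\nu\wedge3m}-s$ and $U=\exp(m^{1/6})$. By (11) and Lemma 7, outside an event of probability at most $Ck^4m^{-9/10}$, which is negligible,
$$|Z_{s,u}|\le\delta u/4\quad\text{for all }u\ge m.\tag{13}$$

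For $u<\zeta$, the state after round $s+u$ has $k\le n<3m$ and $y>-n^{4/7}$. Hence $g=0$, $p|\mathcal E|\le\delta/8$ and $1/p\le e^{Cm^{1/7}}$. In particular $\mathbb E\zeta\le3me^{Cm^{1/7}}$, so the event $\zeta>U$ is negligible.

In these states a service changes $\Phi-y$ by $-\xi/p+\mathcal E$. So for $u\le\zeta$,
$$\Phi_{s+u}=\Phi_s+(y_{s+u}-y_s)+\delta u-Z_{s,u}+W_u+\vartheta_u,\qquad|\vartheta_u|\le\delta u/8.\tag{14}$$
Here $W$ is a martingale whose increments and conditional variances are both at most $C/p$.

Let $h(u)=\Phi_s+m+u$. Stop $W$ at $\zeta$ or at the first violation of
$$|W_u|\le\delta h(u)/8.\tag{15}$$
Before stopping, (14) gives $\Phi_{s+u}\le Ch(u)$. Lemma 3 then gives $1/p_{s+u}\le Ck^{-3/7}h(u)$.

We use Freedman's inequality [5]: a martingale with increments bounded by $b$ and total conditional variance at most $\varsigma^2$ reaches absolute value $x$ with probability at most $2\exp(-x^2/(2\varsigma^2+2bx))$. Condition on $\mathcal F_s$ and fix $H=2^jh(0)$. On the range $h(u)<2H$ we may take $b=Ck^{-3/7}H$ and $\varsigma^2=Ck^{-3/7}H^2$. A first violation of (15) with $H\le h(u)<2H$ thus has probability at most $2e^{-ck^{3/7}}$. Only $O(m^{1/6})$ values of $j$ are needed to cover $u\le U$. So, outside a negligible event, (15) holds for all $u\le\zeta\wedge U$.

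Suppose that (13) and (15) hold and that $\zeta\le U$. For $m\le u<\zeta$ we have
$$y_{s+u}-y_s\ge-(3m)^{4/7}-Ck\ge-\delta m/8.$$
Then (14) gives $\Phi_{s+u}\ge\delta u/2-\delta m/4\ge\delta u/4$. By Lemma 3, $p_{s+u}\le C\sqrt m/u$. With this constant $C$, let
$$Q=\sum_{m\le u\le U}I_{s+u+1}\,\mathbb I\{p_{s+u}\le C\sqrt m/u\}.$$
Successive conditioning gives $\mathbb Ee^Q\le\exp(Cm^{2/3})$, so the event $Q>m$ is negligible. Outside negligible events, therefore, $\nu\wedge3m=N_{s+\zeta}\le k+m+Q<3m$.

*Step 2: sparse samples are nearly unbiased.* Let $\eta=\epsilon/3$, and call a state *low* if $y\le-\frac12n^{4/7}$. Given $\mathcal F_{t_n}$, the next served client repays with probability $\mu+b_n$, where $b_n=b(t_n,p_{(n)})$ and
$$b(t,p)=\sum_{u\ge1}p(1-p)^{u-1}(X_{t+u}-\mu)=p\sum_{u\ge1}p(1-p)^{u-1}Z_{t,u}.$$
For fixed $t$ and $p$, Jensen's inequality and (V) give $\mathbb Eb(t,p)^2\le Vp$. In a low state, $p\le Ce^{-cn^{1/7}}$. Chebyshev's inequality and Lemma 7 now give
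$$\mathbb P(\text{state }n\text{ is low and }|b_n|>\eta)\le Cn^4e^{-cn^{1/7}}.$$
The union of these events over $n\ge k$ is negligible.

*Step 3: the state stays low.* Let $\mathcal M_n=\sum_{1\le j<n}(X_{t_{j+1}}-\mu-b_j)$. By Hoeffding's lemma, $\exp(8\eta(\mathcal M_n-\eta n))$ is a supermartingale. For each $i$, the maximal inequality gives
$$\mathbb P\big(\exists n\ge i:\ \mathcal M_n-\mathcal M_i>\eta(n-i)+\tfrac12i^{4/7}\big)\le e^{-4\eta i^{4/7}}.$$
The union over $i\ge k$ is negligible.

Outside all these negligible events, we claim that for every $n\ge\nu$,
$$y_{(n)}\le-\tfrac12\nu^{4/7}-(\delta-2\eta)(n-\nu)\le-\tfrac12n^{4/7}.$$
The first inequality holds provided that states $\nu,\dots,n-1$ are low. The second holds because $k$ is large, and it shows that state $n$ is low too. The claim follows by induction.

Since $\nu<3m$, we get $y_{(n)}\le-(\delta-3\eta)\bar n$ for all $n\ge Cm$. This proves (12).

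**(ii) Profitable category.** Let $\Delta=\mu-\tau$, condition on $X$, and put
$$D=1+\max_{0\le t\le T}\big(|Z_{0,t}|-\Delta t/8\big).$$
We first show that the expected number of rejections up to round $T$ is at most $CD$.

Let $\rho_0=1$. Whenever $\rho_j\le T$, define
$$\sigma_j=T\wedge\min\{t\ge\rho_j:\ Y_t\ge\Delta t/2+2D\},$$
and let $\rho_{j+1}$ be the first rejection in $(\sigma_j,T]$, or $\infty$ if there is none. Every rejection up to $T$ lies in some interval $[\rho_j,\sigma_j]$.

Suppose that $\sigma_j\le t<T$ and that all rounds in $(\sigma_j,t]$ are served. Then
$$Y_t=Y_{\sigma_j}+\Delta(t-\sigma_j)+Z_{0,t}-Z_{0,\sigma_j}\ge\Delta t/4.$$
By Lemma 2, the probability that $t+1$ is one of the $\rho_j$ with $j\ge1$ is therefore at most $Ce^{-ct}$. By Lemma 3, $\Phi_{\rho_j}\le C\sqrt{\rho_j}$.

Fix $j$ and write $\rho=\rho_j$ and $\sigma=\sigma_j$. By the definition of $\sigma$, we have $Y_\sigma\le\rho+\Delta\sigma/2+2D+1$. Hence
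$$\tfrac78\Delta\sigma-D\le\sum_{t\le\sigma}\xi_t\le2\rho+\tfrac12\Delta\sigma+2D+1+\sum_{\rho<t\le\sigma}(1-I_t)\xi_t.$$
Apply Lemma 5 with a constant $L$ such that $\kappa/L+C/L^2\le\Delta/8$. This yields $\mathbb E[\sigma\mid\mathcal F_\rho]\le C(\rho+D)$. Summing over $j$,
$$\mathbb E\Big[\sum_{t\le T}(1-I_t)\,\Big|\,X\Big]\le C(1+D)+C\sum_{t\ge1}e^{-ct}(t+D)\le CD.$$

Now apply Lemma 5 on $(1,T]$ with $L=\max(1,\frac12\log D)$:
$$\mathbb E\Big[\sum_{t\le T}(1-I_t)\xi_t\,\Big|\,X\Big]\le\frac{CD}{\log(1+D)}.$$
Since $|Z_{0,t}|\le t$, we have $D\le T+1$, and (11) gives $\mathbb P(D>u)\le C/u$. Splitting the range of $D$ dyadically,
$$R_T\le C\,\mathbb E\frac D{\log(1+D)}\le C\sum_{1\le j\le\log_2T+2}\frac1j\le C\log\log T.\qquad∎$$
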